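# Limiting normal cones and first order optimality conditions for operator complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Ding, Sun and Ye computed the limiting normal cone to the complementarity set of the cone of positive semidefinite matrices. We compute this cone for the positive cone in the $L^2$-space of every von Neumann algebra with separable predual. It is described by one linear equation, together with sign conditions on the finite dimensional direct summands of the algebra and nowhere else. In particular, it is a linear subspace for Hilbert–Schmidt operators on an infinite dimensional separable Hilbert space. For Hilbert–Schmidt operators, real or complex, we also compute the strong limiting normal cone and the mixed coderivative of the normal cone mapping. These two objects agree and retain sign conditions, which we express through the spectrum and the Krein signatures of a product of two operators. M-stationary conditions with these signs follow under Clarke calmness and a range and compactness assumption on the constraint derivatives.

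## 1 Introduction

Let $\mathcal H$ be a separable real or complex Hilbert space. Let $\mathcal S$ be the real Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$, let $\mathcal S_+$ be its cone of positive semidefinite elements, and put $\mathcal S_-=-\mathcal S_+$. We study the problem

$$
\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\in Q,\qquad \mathcal S_+\ni G(x)\perp H(x)\in\mathcal S_- .
$$

Here $x$ ranges over a real Hilbert space $\mathcal X$, the set $Q\subseteq\mathbb R^m$ is closed and convex, and $f,g,G,H$ are continuously Fréchet differentiable. More generally, $\mathcal S$ may be the self-adjoint part of the $L^2$-space of an operator algebra $\mathcal M$, as specified in Sect. 2.2. The Hilbert–Schmidt case is $\mathcal M=B(\mathcal H)$. Two examples show how such constraints arise.

**Bilevel estimation of a positive operator.** A covariance operator can be fitted to data $u$ by minimizing $\frac12\|\mathcal AX-u\|^2$ over $X\in\mathcal S_+$, where $\mathcal A$ is a compact linear observation map. The minimizers are characterized by $\mathcal S_+\ni X\perp\mathcal A^*(u-\mathcal AX)\in\mathcal S_-$. An upper level problem in $(u,X)$ then has the form (P).

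**Pointwise matrix complementarity.** A matrix complementarity constraint imposed at almost every time, or in almost every scenario, is a single constraint in a Lebesgue space of matrix valued functions. It corresponds to $\mathcal M=L^\infty(\nu;\mathbb R^{n\times n})$.

Optimality conditions for (P) depend on the normal cones to

$$
\Omega:=\operatorname{gph}N_{\mathcal S_+}=\{(X,Y)\in\mathcal S_+\times\mathcal S_-:\ XY=0\}.
$$

For $\mathcal H=\mathbb R^n$, Ding, Sun and Ye [1, Theorem 3.1] expressed the limiting normal cone through a union over orthogonal matrices and limits of divided difference matrices. Later work on matrices includes second order conditions [7] and algorithms [5]. Corresponding formulas for the second order cone are given in [10, 15].

In infinite dimensions, Wachsmuth [14] studied strong stationarity for general cones, and Hien and Quan [4] computed coderivatives for the coordinatewise positive cone. Mehlitz and Wachsmuth [8] treated pointwise defined sets in Lebesgue spaces over nonatomic measures. They showed that the limiting normal cone is then dense in the Clarke normal cone. We know of no earlier formula for limiting normals to $\Omega$ when the operators act on an infinite dimensional space.

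To describe our results, fix $(X,Y)\in\Omega$ and let $e$ be the projection onto the common kernel of $X$ and $Y$. Call a pair $(U,V)$ of self-adjoint Hilbert–Schmidt operators an *M-pair* if $VU$ has spectrum in $(-\infty,0]$ and the quadratic form of $U$ has nonpositive signature on the root subspace of each nonzero eigenvalue of $VU$.

* For $\mathcal M=B(\mathcal H)$, a pair $(U,V)$ is a norm limit of regular normals at points tending to $(X,Y)$ if and only if $XU=VY$ and $(eUe,eVe)$ is an M-pair. The same holds if one of the two components converges only weakly, which gives the mixed coderivative of $N_{\mathcal S_+}$ (Theorem 3.1).
* For every algebra of Sect. 2.2, $(U,V)$ is a limiting normal if and only if $XU=VY$ and $(eUe,eVe)$ is an M-pair on each matrix direct summand of $\mathcal M$ (Theorem 3.2).

For $\mathcal H=\mathbb R^n$ both theorems describe the set computed in [1, Theorem 3.1], but the proofs do not use that result. In infinite dimensions the first theorem includes normals of Volterra type that have no matrix counterpart (Example 3.1). The main tool for reaching them is a dimension-free estimate for moving the eigenvalues of a structured matrix (Lemma 2.4). We compute the strong limiting cone and the mixed coderivative only for $\mathcal M=B(\mathcal H)$.

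Section 2 contains the background and the results on signatures. Section 3 gives the normal cone formulas, and Sect. 4 applies them to (P). The longer proofs are in the Appendix.

## 2 Preliminaries and auxiliary results

Projections are always self-adjoint. We write $Z=(X,Y)$ for points of $\Omega$ and $\Gamma=(U,V)$ for candidate normals, with $\|\Gamma\|^2=\|U\|^2+\|V\|^2$. For a projection $r$ we put $r\Gamma r:=(rUr,rVr)$. We say that $\Gamma$ is *supported by* $r$ if $r\Gamma r=\Gamma$.

### 2.1 Background on normal cones

The regular normal cone $\widehat N(Z)$ is the closed convex cone of all $\Gamma$ with $\langle\Gamma,Z'-Z\rangle\le o(\|Z'-Z\|)$ for $Z'\in\Omega$. Consider sequences

$$
\Omega\ni Z_k\to Z\ \text{ in norm},\qquad \widehat N(Z_k)\ni\Gamma_k=(U_k,V_k)\rightharpoonup\Gamma\ \text{ weakly}. \tag{1}
$$

**Definition 2.1** The *limiting normal cone* $N(Z)$ consists of all $\Gamma$ that occur in (1). The *mixed cone* $N^m(Z)$ consists of those for which the sequences can be chosen with at least one of $U_k$, $V_k$ norm convergent. The *strong limiting normal cone* $N^s(Z)$ is defined by requiring norm convergence of both.

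The cone $N^s(Z)$ is norm closed, and $\widehat N(Z)\subseteq N^s(Z)\subseteq N^m(Z)\subseteq N(Z)$. In Mordukhovich's notation [9], $U\in D_N^*N_{\mathcal S_+}(Z)(-V)$ means $(U,V)\in N(Z)$. The mixed coderivative $D_M^*N_{\mathcal S_+}(Z)$ is defined by requiring in addition that $V_k\to V$ in norm.

### 2.2 Background on operator spaces

Throughout the paper we work in one of two settings.

* **(A)** $\mathcal M$ is a complex von Neumann algebra with separable predual, and $L^1,L^2$ are its Haagerup spaces.
* **(B)** $\mathcal M=L^\infty(\nu;B(\mathcal H))$, where $\mathcal H$ is a separable real Hilbert space and $\nu$ is a $\sigma$-finite measure on a standard Borel space. Here $L^1$ and $L^2$ are the Bochner spaces of trace class and Hilbert–Schmidt valued functions.

The algebra $B(\mathcal H)$ is covered by (A) if $\mathcal H$ is complex and by (B) if it is real. Its spaces $L^1,L^2$ are the usual Schatten classes. In all cases $\mathcal S$ is the self-adjoint part of $L^2$. It is a separable Hilbert space with $\langle U,V\rangle=\operatorname{tr}(UV)$.

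We use the following standard facts. For (A) see [12, 13]. For (B) they follow from the corresponding pointwise statements and the decomposition of $\nu$ into its atomic and nonatomic parts.

* **(F1)** $L^1$ and $L^2$ are $\mathcal M$-bimodules. For $\xi,\eta\in L^2$ one has $\|\xi\eta\|_1\le\|\xi\|\|\eta\|$ and $\operatorname{tr}(\xi\eta)=\operatorname{tr}(\eta\xi)$. The trace pairing identifies $\mathcal M$ with the dual of $L^1$.
* **(F2)** $\mathcal S_+$ is self-dual. Each $X\in\mathcal S_+$ has a support projection $p\in\mathcal M$, and $X\xi=0$ if and only if $p\xi=0$. Two elements of $\mathcal S_+$ are perpendicular exactly when their supports are orthogonal. Every projection of $\mathcal M$ is a support.
* **(F3)** $\mathcal M$, $L^1$ and $L^2$ lie in a $*$-algebra of measurable operators, in which $1+B$ has a bounded positive inverse for every $B\succeq0$.
* **(F4)** There are countably many orthogonal central projections with $1=c_0+\sum_{i\in I}c_i$, such that $c_0\mathcal M$ has no minimal projections and $c_i\mathcal M\cong B(\mathcal H_i)$ for $i\in I$. The space $c_iL^2$ is identified with the Hilbert–Schmidt class of $\mathcal H_i$.

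Put $I_{\rm fin}:=\{i\in I:\dim\mathcal H_i<\infty\}$. For $Z=(X,Y)\in\Omega$ we denote the supports of $X$ and $-Y$ by $p$ and $q$. We call $e:=1-p-q$ the *kernel projection* of $Z$.

**Lemma 2.1** *Let $r\in\mathcal M$ be a projection such that each $c_ir$, $i\in I$, is zero or has infinite rank. Then there are projections $r_k\le r$ with $r_k\to\frac23r$ in the weak-star topology.*

*Proof* On a standard nonatomic measure space there are sets whose indicator functions tend weak-star to $2/3$. On $(0,1)$, for example, take the points $t$ for which $kt$ has fractional part below $2/3$. This settles the claim for a nonzero $c_ir$, once its range is identified with $L^2(0,1)$.

Suppose $c_0r\ne0$. In setting (A), a maximal abelian subalgebra of $c_0r\mathcal Mr$ has no minimal projections, so it is isomorphic to $L^\infty(0,1)$. In setting (B), multiply $c_0r$ by such indicator functions on the nonatomic part of $\nu$. Finally, add the projections obtained in the different summands. ∎

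### 2.3 Krein signatures of a pair of operators

In this subsection $\mathcal M=B(\mathcal H)$. Real spaces are complexified when spectra are considered. The signature of a Hermitian form is the number of its positive squares minus the number of its negative squares.

Let $\Gamma=(U,V)\in\mathcal S^2$. For real $\mu\ne0$, let $\sigma_\Gamma(\mu)$ be the signature of $\langle U\cdot,\cdot\rangle$ on the finite dimensional root subspace $\bigcup_j\ker(VU-\mu)^j$. This is the classical Krein signature; see [3].

**Definition 2.2** $\Gamma$ is an *M-pair* if $\operatorname{spec}(VU)\subseteq(-\infty,0]$ and $\sigma_\Gamma(\mu)\le0$ for every $\mu<0$.

For scalars this says that $uv=0$ or $u<0<v$, which is the usual M-stationarity condition.

Let $D$ be a closed disc with real centre such that $0\notin D$ and $\partial D$ misses $\operatorname{spec}(VU)$. Let $P_D$ be the corresponding Riesz projection of $VU$, and let $\sigma_\Gamma(D)$ be the signature of $\langle U\cdot,\cdot\rangle$ on its range. We use the upper semicontinuity of the spectrum and the norm continuity of Riesz projections [6, Chap. IV] without further comment.

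**Lemma 2.2**

1. *$\sigma_\Gamma(D)$ is locally constant in $\Gamma$. If the eigenvalues of $VU$ in $D$ are real, then $\sigma_\Gamma(D)$ is the sum of their signatures.*
2. *For invertible $R=R^*\in B(\mathcal H)$, the pair $R\cdot\Gamma:=(R^{-1}UR^{-1},RVR)$ has the same spectrum and signatures as $\Gamma$. Signatures add under orthogonal direct sums.*
3. *If $U\preceq0\preceq V$, then $\Gamma$ is an M-pair.*
4. *If M-pairs $\Gamma_k$ converge weakly to $\Gamma$ and one of the two components converges in norm, then $\Gamma$ is an M-pair.*

*Proof* 1. From $U(VU)=(VU)^*U$ we get $UP_D=P_D^*U$. If $\xi\in\operatorname{ran}P_D$ and $P_D^*U\xi=0$, then $U\xi=0$. Since $VU$ is invertible on $\operatorname{ran}P_D$, this gives $\xi=0$. Thus the form is nondegenerate on $\operatorname{ran}P_D$.

For $\Gamma'$ near $\Gamma$, the Riesz projection $P_D'$ maps $\operatorname{ran}P_D$ bijectively onto $\operatorname{ran}P_D'$. The form $\langle U'P_D'\cdot,P_D'\cdot\rangle$ on $\operatorname{ran}P_D$ is close to the original one, so it has the same signature. For disjoint discs $P_{D_1}^*UP_{D_2}=UP_{D_1}P_{D_2}=0$, which gives additivity.

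2. The product becomes $R(VU)R^{-1}$, and $R$ maps root subspaces to root subspaces and preserves the forms. The statement on direct sums is immediate.

3. The nonzero eigenvalues of $VU$ are those of $V^{1/2}UV^{1/2}\preceq0$, and the form of $U$ has no positive squares.

4. Suppose first that $\Gamma_k\to\Gamma$ in norm. A nonzero eigenvalue of the compact operator $VU$ is a limit of eigenvalues of $V_kU_k$, so it is negative. Part 1, applied to a small disc around it, shows that its signature is nonpositive.

Now suppose only that $V_k\to V$ in norm, and let $\|U_k\|\le C$. Given $t\in(0,1)$, choose a finite rank projection $r$ with $\|U-rUr\|<t$ and $\|V-rVr\|<t^3$. Put $R=r+t^{-1}(1-r)$. For large $k$,

$$
\|R^{-1}U_kR^{-1}-rU_kr\|\le Ct,\qquad \|RV_kR-rV_kr\|\le t^{-2}\|V_k-rV_kr\|<t .
$$

Moreover $r\Gamma_kr\to r\Gamma r$ in norm. Hence the M-pair $R\cdot\Gamma_k$ is within $(C+4)t$ of $\Gamma$ for large $k$. So $\Gamma$ is a norm limit of M-pairs. If instead $U_k$ converges in norm, exchange the roles of $U$ and $V$ in the choice of $r$ and use $R^{-1}$. ∎

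By part 2, a pair supported by $r$ is an M-pair on $\mathcal H$ if and only if it is one on $r\mathcal H$.

**Lemma 2.3** *Let $\dim\mathcal H<\infty$, let $(X,Y)\in\Omega$ have kernel projection $e$, and suppose $XU=VY$. Then $\Gamma=(U,V)$ is an M-pair if and only if $e\Gamma e$ is.*

*Proof* Replacing $\Gamma$ by $R\cdot\Gamma$ and $(X,Y)$ by $(RXR,R^{-1}YR^{-1})$ preserves the equation $XU=VY$. Take $R=X^{-1/2}\oplus1\oplus(-Y)^{1/2}$ on $p\mathcal H\oplus e\mathcal H\oplus q\mathcal H$. This leaves $e\Gamma e$ unchanged and reduces the claim to $(X,Y)=(p,-q)$. Then

$$
U=\begin{bmatrix}0&0&B\\0&U_0&*\\B^*&*&*\end{bmatrix},\qquad
V=\begin{bmatrix}*&*&-B\\ *&V_0&0\\-B^*&0&0\end{bmatrix}.
$$

Put $R_t=tp+e+t^{-1}q$. As $t\downarrow0$, the starred blocks of $R_t\cdot\Gamma$ tend to zero and the others stay fixed. The limit is

$$
(U_0,V_0)\oplus(C,-C),\qquad C=\begin{bmatrix}0&B\\B^*&0\end{bmatrix}.
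$$

By continuity of the characteristic polynomial and Lemma 2.2, it has the same spectrum and signatures as $\Gamma$. Since $C$ is unitarily equivalent to $-C$, the pair $(C,-C)$ has nonpositive spectrum and all its signatures vanish. ∎

For a pair $\Gamma$ define

$$
K(\Gamma):=\begin{bmatrix}0&V\\U&0\end{bmatrix}.
$$

Its Hilbert–Schmidt norm is $\|\Gamma\|$, and $K(\Gamma)^2=VU\oplus UV$. In finite dimensions its characteristic polynomial $\det(\lambda^2-VU)$ is real and even.

The eigenvalues of an unstructured matrix can be moved by changing the diagonal of a Schur form. The next lemma achieves the same bound while preserving the structure of $K(\Gamma)$.

**Lemma 2.4** *Let $\dim\mathcal H=n<\infty$, and suppose that the spectrum $\Lambda$ of $K(\Gamma)$ has $2n$ distinct points. Let $\phi:\Lambda\to\mathbb C$ satisfy*

$$
\phi(-\lambda)=-\phi(\lambda),\qquad \phi(\bar\lambda)=\overline{\phi(\lambda)}. \tag{2}
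$$

*Assume that $\phi_t(\lambda):=(1-t)\lambda+t\phi(\lambda)$ is injective on $\Lambda$ for $0\le t<1$. Then there is a continuous path $\Gamma_t\in\mathcal S^2$, $0\le t\le1$, with $\Gamma_0=\Gamma$, such that $K(\Gamma_t)$ has the eigenvalues $\phi_t(\lambda)$, $\lambda\in\Lambda$, and*

$$
\|\Gamma_1-\Gamma\|^2\le\sum_{\lambda\in\Lambda}|\phi(\lambda)-\lambda|^2 .
$$

The proof is in the Appendix.

## 3 Formulas for the regular and limiting normal cones

### 3.1 The regular normal cone

Let $\mathcal M$ be any algebra of Sect. 2.2. For $Z=(X,Y)\in\Omega$ and $a\in\mathcal M$ put

$$
W(Z):=\{(U,V)\in\mathcal S^2:\ XU=VY\},\qquad L_a(Z):=(a^*Y+Ya,\ aX+Xa^*).
$$

For matrices, the equation $XU=VY$ is equivalent to the block conditions (33)–(35) of [1], as recorded in [5, Eq. (2.4)].

**Lemma 3.1** *The pairs $L_a(Z)$, $a\in\mathcal M$, form a dense subspace of $W_0(Z):=\{\Gamma\in W(Z):e\Gamma e=0\}$.*

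The proof is in the Appendix.

**Proposition 3.1** *For every $Z\in\Omega$,*

$$
\widehat N(Z)=\{(U,V)\in W(Z):\ eUe\preceq0\preceq eVe\}.
$$

*Proof* Let $(U,V)\in\widehat N(Z)$ and $a\in\mathcal M$. The curve

$$
t\mapsto\big(\exp(ta)X\exp(ta^*),\ \exp(-ta^*)Y\exp(-ta)\big),\qquad t\in\mathbb R,
$$

lies in $\Omega$. Its derivative at $0$ is therefore orthogonal to $(U,V)$, that is, $\operatorname{Re}\operatorname{tr}(a(XU-VY))=0$. By (F1), $XU=VY$. The rays $(X+tD,Y)$ and $(X,Y-tD)$, with $D\in e\mathcal S_+e$ and $t\ge0$, also lie in $\Omega$. They give the sign conditions.

Conversely, let $(X+D,Y+E)\in\Omega$. Then $DY+XE=-DE$, so

$$
\langle L_a(Z),(D,E)\rangle=2\operatorname{Re}\operatorname{tr}\big(a(DY+XE)\big)\le\|a\|_{\mathcal M}\,\|(D,E)\|^2 .
$$

Thus $L_a(Z)\in\widehat N(Z)$, and Lemma 3.1 gives $W_0(Z)\subseteq\widehat N(Z)$. If $\Gamma$ satisfies the stated conditions, then $e\Gamma e$ is normal at $Z$ to the convex set $\mathcal S_+\times\mathcal S_-\supseteq\Omega$. Since $\Gamma-e\Gamma e\in W_0(Z)$, we obtain $\Gamma\in\widehat N(Z)$. ∎

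The proof shows that proximal normals are dense in $\widehat N(Z)$. Using them in (1), as is done in [1], therefore gives the same limiting cones.

We record some consequences of Proposition 3.1. Passing to the limit in $\operatorname{tr}(aX_kU_k)=\operatorname{tr}(aV_kY_k)$ gives

$$
N(Z)\subseteq W(Z). \tag{3}
$$

If a projection $r$ commutes with $X$ and $Y$, then $rZr\in\Omega$ has kernel projection $1-rp-rq$, and

$$
rW(Z)r\subseteq W(rZr),\qquad r\widehat N(Z)r\subseteq\widehat N(rZr). \tag{4}
$$

For a projection $r$ define the norm closure

$$
\mathcal C_r:=\operatorname{cl}\{\Gamma:\ \Gamma\in\widehat N(Z)\text{ for some }Z\in\Omega,\text{ with }Z\text{ and }\Gamma\text{ supported by }r\}.
$$

These sets increase with $r$. Adding base points and normals gives

$$
\mathcal C_r+\mathcal C_s\subseteq\mathcal C_{r+s}\qquad\text{if }rs=0. \tag{5}
$$

**Lemma 3.2** *Let $Z\in\Omega$ and $\Gamma\in W(Z)$ be supported by $r$, and let $e$ be the kernel projection of $Z$. If $e\Gamma e\in\mathcal C_{er}$, then $\Gamma\in\mathcal C_r\cap N^s(Z)$.*

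*Proof* Note that $er=r-p-q$ is a projection and that $rL_a(Z)r=L_{rar}(Z)$. Both $\mathcal C_r$ and $N^s(Z)$ are closed. By Lemma 3.1 it therefore suffices to treat $\Gamma=L_a(Z)+\Gamma'$, where $a=rar$, $\Gamma'\in\widehat N(Z')$, and $Z',\Gamma'$ are supported by $er$.

For $t>0$ the point $Z_t=Z+tZ'$ lies in $\Omega$, and Proposition 3.1 gives $L_a(Z_t)+\Gamma'\in\widehat N(Z_t)$. Both the point and the normal are supported by $r$. Let $t\downarrow0$. ∎

### 3.2 The strong limiting normal cone and the mixed coderivative

In this subsection $\mathcal M=B(\mathcal H)$. The following proposition settles the case $Z=(0,0)$, to which the general case will be reduced.

**Proposition 3.2** *For every projection $r$, the set $\mathcal C_r$ consists exactly of the M-pairs supported by $r$.*

The proof is in the Appendix.

**Theorem 3.1** *Let $\mathcal M=B(\mathcal H)$, where $\mathcal H$ is a separable real or complex Hilbert space. Let $Z=(X,Y)\in\Omega$ have kernel projection $e$. Then*

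$$
N^s(Z)=N^m(Z)=\{(U,V)\in\mathcal S^2:\ XU=VY,\ \ (eUe,eVe)\text{ is an M-pair}\}. \tag{6}
$$

*In particular, $U\in D_M^*N_{\mathcal S_+}(Z)(-V)$ if and only if $(U,V)$ belongs to this set.*

*Proof* By Proposition 3.2 and Lemma 3.2 with $r=1$, the right-hand side of (6) is contained in $N^s(Z)$.

Conversely, let $\Gamma\in N^m(Z)$, with sequences $Z_k=(X_k,Y_k)$ and $\Gamma_k$ as in Definition 2.1. By (3), $XU=VY$. Choose $\delta>0$ with $\pm\delta\notin\operatorname{spec}(X+Y)$. Let $r_k$ and $e_\delta$ be the spectral projections of $X_k+Y_k$ and $X+Y$ for the interval $(-\delta,\delta)$. Then $r_k\to e_\delta$ in operator norm.

By (4), $r_k\Gamma_kr_k$ is a regular normal, so it is an M-pair by Proposition 3.2. These pairs converge weakly to $e_\delta\Gamma e_\delta$, and one component converges in norm. By Lemma 2.2(4), $e_\delta\Gamma e_\delta$ is an M-pair.

Since $X+Y$ is compact, we may let $\delta\downarrow0$. Then $e_\delta\to e$ strongly, so $e_\delta\Gamma e_\delta\to e\Gamma e$ in norm. Hence $e\Gamma e$ is an M-pair. The last assertion follows because the pairs defining the mixed coderivative lie between $N^s(Z)$ and $N^m(Z)$. ∎

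For matrices, a limiting normal at the origin either is regular or belongs to $W(Z)$ for some nonzero $Z\in\Omega$; see Step 2 of the proof of Proposition 3.2. This fails for operators, even for strong limiting normals.

**Example 3.1** On $\mathcal H=L^2(0,1)$ define

$$
(U\xi)(s)=\int_{1-s}^1\xi(t)\,dt,\qquad (V\xi)(s)=\int_0^{1-s}\xi(t)\,dt .
$$

Both operators belong to $\mathcal S$ and are injective. The product $VU$ is the Volterra operator with kernel $\max\{t-s,0\}$, so its spectrum is $\{0\}$. By Theorem 3.1, $(U,V)\in N^s(0,0)$. It is not a regular normal at the origin, because $\langle U\mathbf 1,\mathbf 1\rangle>0$.

Suppose that $XU=VY$ for some $(X,Y)\in\Omega$, and put $T=UV$. Then $XT=VYV$ is self-adjoint. Fix $\xi$ and let $a_j=\|X^{1/2}T^j\xi\|$. We have $a_j^2=\langle XT^{2j}\xi,\xi\rangle\le a_{2j}a_0$, so $a_1^j\le a_ja_0^{j-1}$ for $j=2,4,8,\dots$. Since $T$ has spectral radius zero, $a_1=0$. As $T$ has dense range, $X=0$. Then $VY=0$ gives $Y=0$.

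### 3.3 The limiting normal cone

We return to a general algebra $\mathcal M$. The next lemma is a noncommutative counterpart of the oscillation argument used for Lebesgue spaces in [8].

**Lemma 3.3** *Let $r$ be as in Lemma 2.1. Every $\Gamma\in\mathcal S^2$ supported by $r$ is the weak limit of a sequence $\Gamma_k\in\mathcal C_r$ with $\|\Gamma_k\|\le3\|\Gamma\|$.*

*Proof* Take $r_k$ from Lemma 2.1. The maps $P_kA:=r_kAr_k$ are orthogonal projections of the separable Hilbert space $r\mathcal Sr$. After passing to a subsequence, they converge in the weak operator topology to a self-adjoint operator $\Psi$. For $A\in r\mathcal Sr$,

$$
\|P_kA\|^2\le\operatorname{tr}(r_kA^2)\to\tfrac23\|A\|^2,\qquad
\|A-P_kA\|^2\le2\operatorname{tr}\big((r-r_k)A^2\big)\to\tfrac23\|A\|^2 .
$$

Hence $\frac13\le\Psi\le\frac23$. Define

$$
\Gamma_k=(U_k,V_k):=\big(P_k\Psi^{-1}U,\ (1-P_k)(1-\Psi)^{-1}V\big).
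$$

Then $\Gamma_k\rightharpoonup\Gamma$ and $\|\Gamma_k\|\le3\|\Gamma\|$.

Choose $X,X'\in\mathcal S_+$ with supports $r-r_k$ and $r_k$. Then $\Gamma_k\in W(X,0)$. Also $r_k\Gamma_kr_k=(U_k,0)$ belongs to $\widehat N(0,-X')$, and hence to $\mathcal C_{r_k}$. Lemma 3.2, applied at $(X,0)$, gives $\Gamma_k\in\mathcal C_r$. ∎

**Theorem 3.2** *Let $\mathcal M$ be as in (A) or (B), and let $Z=(X,Y)\in\Omega$ have kernel projection $e$. Then*

$$
N(Z)=\{(U,V)\in\mathcal S^2:\ XU=VY,\ \ (c_ieUe,\,c_ieVe)\text{ is an M-pair on }\mathcal H_i\text{ for all }i\in I_{\rm fin}\}. \tag{7}
$$

The proof is in the Appendix.

**Corollary 3.1** *The Clarke normal cone $\operatorname{cl\,co}N(Z)$ equals $W(Z)$. Moreover, $N(Z)=W(Z)$ if and only if $c_ie=0$ for all $i\in I_{\rm fin}$.*

*Proof* A pair $\Gamma\in W(Z)$ is the sum of $\Gamma-e\Gamma e$, $(eUe,0)$ and $(0,eVe)$, and each of these belongs to $N(Z)$. This proves the first assertion. If all the projections $c_ie$, $i\in I_{\rm fin}$, vanish, then (7) gives $N(Z)=W(Z)$. If one of them is nonzero, then $(c_ie,c_ie)\in W(Z)\setminus N(Z)$. ∎

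**Remark 3.1** Let $\mathcal M=B(\mathcal H)$ with $\dim\mathcal H=\infty$. Then $N(Z)=W(Z)$ at every point, even when $e$ has finite rank. If $r\le e$ has rank one, then $(r,-r)\in N(Z)\setminus N^m(Z)$, because its signature at $-1$ is $+1$. Thus the normal and mixed coderivatives of $N_{\mathcal S_+}$ agree at $Z$ exactly when $e=0$.

## 4 M-stationary conditions

By Remark 3.1, stationarity defined through $N(Z)$ imposes no sign condition when $\mathcal M=B(\mathcal H)$ and $\dim\mathcal H=\infty$. Theorem 3.1 leads to a stronger condition.

**Definition 4.1** Let $\mathcal M=B(\mathcal H)$, let $\bar x$ be feasible for (P), and let $e$ be the kernel projection of $(G(\bar x),H(\bar x))$. We call $\bar x$ *M-stationary* if there are $\lambda\in N_Q(g(\bar x))$ and $U,V\in\mathcal S$ such that

$$
\nabla f(\bar x)+g'(\bar x)^*\lambda+G'(\bar x)^*U+H'(\bar x)^*V=0, \tag{8}
$$

$$
G(\bar x)U=VH(\bar x),\qquad (eUe,eVe)\text{ is an M-pair}. \tag{9}
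$$

A nonzero triple $(\lambda,U,V)$ that satisfies these conditions with $\nabla f(\bar x)$ deleted is a *singular M-multiplier*.

For real matrices, (9) is equivalent to the conditions on the complementarity multipliers in [1, Definition 6.1]. In any dimension, (9) and Lidskii's trace theorem give the C-stationarity inequality $\langle eUe,eVe\rangle\le0$.

Put $\Phi=(g,G,H)$ and $C=Q\times\Omega$. Problem (P) is *Clarke calm* at a local solution $\bar x$ if, for some $\kappa>0$, the point $(\bar x,\Phi(\bar x))$ locally minimizes

$$
\psi(x,y):=f(x)+\kappa\|\Phi(x)-y\|\qquad\text{over }\mathcal X\times C .
$$

**Theorem 4.1** *Let $\bar x$ be a local solution of (P).*

1. *Let $\mathcal M$ be as in (A) or (B). If (P) is Clarke calm at $\bar x$, then (8) holds with some $\lambda\in N_Q(g(\bar x))$ and some $(U,V)$ in the cone (7) at $(G(\bar x),H(\bar x))$.*
2. *Let $\mathcal M=B(\mathcal H)$, and let (P) be Clarke calm at $\bar x$. Suppose that, on some closed subspace $\mathcal X_0\subseteq\mathcal X$, one of $G'(\bar x)$, $H'(\bar x)$ has range of finite codimension in $\mathcal S$ and the other is compact. Then $\bar x$ is M-stationary.*
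3. *Let $\mathcal M=B(\mathcal H)$. If $(G,H)'(\bar x)$ has range of finite codimension in $\mathcal S^2$ and there is no singular M-multiplier, then $\bar x$ is M-stationary.*

*Proof* 1. The fuzzy sum rule [9, Theorem 2.33] applies to a local minimizer of a locally Lipschitz function over a closed subset of a Hilbert space. It gives points $(x_k,y_k')\to(\bar x,\Phi(\bar x))$ and $C\ni y_k\to\Phi(\bar x)$, regular subgradients $(a_k,b_k)$ of $\psi$ at $(x_k,y_k')$, and regular normals $\eta_k=(\lambda_k,U_k,V_k)$ to $C$ at $y_k$, such that $a_k\to0$ and $b_k+\eta_k\to0$ in norm.

We have $\|b_k\|\le\kappa$. The norm term of $\psi$ is constant along $x\mapsto(x,\,y_k'+\Phi(x)-\Phi(x_k))$, so $a_k+\Phi'(x_k)^*b_k=\nabla f(x_k)$. Consequently $\eta_k$ is bounded and

$$
\nabla f(\bar x)+\Phi'(\bar x)^*\eta_k\to0\quad\text{in norm}. \tag{10}
$$

Pass to a weakly convergent subsequence with limit $(\lambda,U,V)$, and apply Theorem 3.2.

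2. If a bounded operator $A$ has range of finite codimension, then $A^*$ has finite dimensional kernel and is bounded below on its orthogonal complement. Hence a weakly convergent sequence converges in norm whenever its image under $A^*$ does.

Let $A$ and $B$ be the restrictions of $G'(\bar x)$ and $H'(\bar x)$ to $\mathcal X_0$. Suppose that $A$ has range of finite codimension and $B$ is compact; the other case is symmetric. By (10), $A^*U_k+B^*V_k$ converges in norm. So does $B^*V_k$, and therefore $U_k\to U$ in norm. Thus $(U,V)\in N^m(G(\bar x),H(\bar x))$, and Theorem 3.1 gives (9).

3. By the neighbourhood criterion for metric regularity [9, Sect. 4.1], the map $x\mapsto\Phi(x)-C$ is metrically regular around $(\bar x,0)$ unless there are $x_k\to\bar x$, $C\ni y_k\to\Phi(\bar x)$ and unit regular normals $\eta_k$ to $C$ at $y_k$ with $\Phi'(x_k)^*\eta_k\to0$.

Since $\Phi'(\bar x)$ has range of finite codimension, such a sequence $\eta_k$ would have a norm convergent subsequence. By Theorem 3.1 its limit would be a singular M-multiplier. So metric regularity holds, and it implies Clarke calmness because $f$ is locally Lipschitz. Part 2 now applies with $\mathcal X_0=\ker H'(\bar x)$. ∎

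For the bilevel estimation problem of Sect. 1, the range and compactness assumption in part 2 always holds, with $\mathcal X_0=\{0\}\times\mathcal S$.

## 5 Appendix

**Proof of Lemma 2.4** We steer the eigenvalues by a differential equation. Structured eigenvalue flows are a familiar tool in matrix nearness problems; see, for example, [2].

Let $\mathcal E$ be the real space of functions $\Lambda\to\mathbb C$ with the symmetries (2). Give it the inner product $\operatorname{Re}\sum_\lambda\overline{b(\lambda)}\,b'(\lambda)$. Suppose that $\theta\in\mathcal E$ is injective and lists the eigenvalues of $K:=K(\Delta)$ for a pair $\Delta$. Let $P_\lambda$ be the eigenprojection of $K$ for $\theta(\lambda)$. Since the eigenvalues are simple, they define near $\Delta$ a smooth map $\ell$ into $\mathcal E$, with $\ell(\Delta)=\theta$ and

$$
(\ell'(\Delta)d)(\lambda)=\operatorname{tr}\big(P_\lambda K(d)\big).
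$$

We claim that $\|\ell'(\Delta)^*b\|\ge\|b\|$ for all $b\in\mathcal E$. Let $\pi$ be the polynomial of degree less than $2n$ with $\pi(\theta(\lambda))=\overline{b(\lambda)}$. By uniqueness of interpolation and (2), $\pi$ is odd and has real coefficients. Since

$$
K(U,V)^{2j+1}=K\big((UV)^jU,\ (VU)^jV\big),
$$

we have $\pi(K)=K(U',V')$ for some $U',V'\in\mathcal S$. For $d=(d_1,d_2)$ it follows that

$$
\langle b,\ell'(\Delta)d\rangle=\operatorname{Re}\operatorname{tr}\big(\pi(K)K(d)\big)=\langle V',d_1\rangle+\langle U',d_2\rangle .
$$

So $\|\ell'(\Delta)^*b\|$ equals the Hilbert–Schmidt norm of $\pi(K)$. By Schur's inequality this is at least the Euclidean norm of the eigenvalues of $\pi(K)$, which is $\|b\|$. This proves the claim.

Hence $\ell'$ has the smooth right inverse $(\ell')^*\big(\ell'(\ell')^*\big)^{-1}$, of norm at most one. Starting from $\Gamma_0=\Gamma$ and $\theta=\phi_0$, solve

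$$
\dot\Gamma_t=\ell'(\Gamma_t)^*\big(\ell'(\Gamma_t)\ell'(\Gamma_t)^*\big)^{-1}(\phi_1-\phi_0),
$$

continuing the labelling of the eigenvalues along the solution. Then $\ell(\Gamma_t)=\phi_t$ and $\|\dot\Gamma_t\|\le\|\phi_1-\phi_0\|$.

Let $[0,t_*)\subseteq[0,1)$ be the maximal interval of existence. By the bound on the speed, the solution has a limit at $t_*$, with eigenvalues $\phi_{t_*}(\lambda)$. If $t_*<1$, these are distinct and the solution can be continued. Therefore $t_*=1$, and the limit $\Gamma_1$ satisfies the required estimate. ∎

**Proof of Lemma 3.1** We first note that commuting positive elements $B,B'$ of the algebra in (F3) have a positive product. Indeed, with the self-adjoint element $R=(1+B)(1+B')$,

$$
BB'=R\,\big[(1+B)^{-1}(1+B')^{-1}\cdot B(1+B)^{-1}\cdot B'(1+B')^{-1}\big]\,R,
$$

and the bracket is a product of commuting bounded positive operators.

From $XY=0$ and $eX=eY=0$ we get $L_a(Z)\in W_0(Z)$. Let $(U,V)\in W_0(Z)$ be orthogonal to every $L_a(Z)$. We must show that it is zero. Orthogonality means that $\operatorname{Re}\operatorname{tr}(a(UY+XV))=0$ for all $a$. Hence

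$$
XU=VY,\qquad XV=-UY .
$$

Multiply these equations by $1-q$ on the right, or by $1-p$ on the left, and use (F2). For $A=U$ and for $A=V$ we obtain $pA(1-q)=0$ and $(1-p)Aq=0$. Also $eAe=0$. Thus $U=\xi+\xi^*$ and $V=\eta+\eta^*$, where $\xi=pUq$ and $\eta=pVq$ satisfy

$$
X\xi=\eta Y,\qquad X\eta=-\xi Y .
$$

It follows that $X^2\xi=-\xi Y^2$, and so $(X\xi)^*(X\xi)=-\xi^*\xi\,Y^2$. The left side is self-adjoint, so $\xi^*\xi$ commutes with $Y^2$, and their product is positive. Hence $X\xi=0$, which gives $\xi=p\xi=0$. Then $X\eta=0$, and $\eta=0$ as well. ∎

**Proof of Proposition 3.2**

*Step 1: every element of $\mathcal C_r$ is an M-pair.* Let $\Gamma\in\widehat N(Z)$. Using an orthonormal eigenbasis of $X+Y$, choose finite rank projections $r_n\uparrow1$ that commute with $X$ and $Y$. By (4), $r_n\Gamma r_n\in\widehat N(r_nZr_n)$. Proposition 3.1, Lemma 2.2(3) and Lemma 2.3, applied on $r_n\mathcal H$, show that $r_n\Gamma r_n$ is an M-pair. By Lemma 2.2(4), so are $\Gamma$ and all norm limits of regular normals.

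*Step 2: an M-pair $\Gamma$ supported by a finite rank projection $r$ belongs to $\mathcal C_r$.* We use induction on the rank, the case $r=0$ being trivial. The argument is a deflation in the spirit of the Hamiltonian Schur form [11]. All operators are considered on $r\mathcal H$.

Suppose first that $\Gamma\in W(Z)$ for some nonzero $Z\in\Omega$ supported by $r$. By Lemma 2.3, $e\Gamma e$ is an M-pair. It is supported by $er$, which has smaller rank than $r$. The induction hypothesis and Lemma 3.2 give $\Gamma\in\mathcal C_r$.

Now suppose that there is no such $Z$. If $U\xi=0$ or $V\xi=0$ for some $\xi\ne0$, we could take $Z=(\xi\xi^*,0)$ or $Z=(0,-\xi\xi^*)$. So $U$ and $V$ are invertible, and all eigenvalues of $VU$ are negative. In the real case we may therefore work with real root vectors.

Let $VU\xi=\mu\xi$ with $\xi\ne0$, and put $\eta=U\xi$. If $\langle U\xi,\xi\rangle=0$, then $Z=(-\mu\,\xi\xi^*,\,-\eta\eta^*)$ belongs to $\Omega$ and satisfies $XU=-\mu\,\xi\eta^*=VY$, which is excluded. Hence the form of $U$ is definite on every eigenspace.

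There are no nontrivial Jordan chains either. Indeed, $(VU-\mu)\zeta=\xi$ would give

$$
\langle U\xi,\xi\rangle=\langle U\zeta,(VU-\mu)\xi\rangle=0 .
$$

Thus $r\mathcal H$ is the direct sum of the eigenspaces, and these are mutually orthogonal for the form of $U$. By the signature condition the form is negative definite on each of them, so $U\prec0$. Since the eigenvalues are negative, $UVU\succ0$, and hence $V\succ0$. Therefore $\Gamma\in\widehat N(0,0)$ and $\Gamma\in\mathcal C_r$.

*Step 3: an M-pair $\Gamma$ supported by an infinite rank projection $r$ belongs to $\mathcal C_r$.* We work on $r\mathcal H$. By Step 2 it suffices to approximate $\Gamma$ in norm by finite rank M-pairs. Compressions of $\Gamma$ need not be M-pairs, so we correct them with Lemma 2.4.

Take projections $r_n\uparrow r$ of rank $n$. On pairs supported by $r_n$, the discriminant of the characteristic polynomial of $K(\cdot)$ on $(r_n\mathcal H)^2$ is a nonzero polynomial, as the pair $(1,\operatorname{diag}(1,\dots,n))$ shows. Hence there are pairs $\Gamma_n\to\Gamma$, supported by $r_n$, such that the spectrum $\Lambda_n$ of $K(\Gamma_n)$ on $(r_n\mathcal H)^2$ has $2n$ distinct points.

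Fix $\varepsilon>0$, and make the following choices in order.

* Choose a finite rank operator $F$ with $\|K(\Gamma)-F\|<\varepsilon$ in the Hilbert–Schmidt norm.
* Choose $\delta>0$ with $\delta\|F\|_1\le\varepsilon^2$ and $-\delta^2\notin\operatorname{spec}(VU)$. Put $O_0=\{|\lambda|<\delta\}$.
* Let $\mu_1,\dots,\mu_J$ be the distinct eigenvalues of $VU$ below $-\delta^2$. Choose pairwise disjoint closed discs $D_j$, centred at $\mu_j$, that miss $\{|\mu|\le\delta^2\}$.
* The spectrum of $K(\Gamma)$ outside $O_0$ consists of the points $\pm\mathrm i|\mu_j|^{1/2}$. Let $M$ be their total algebraic multiplicity. Surround them by pairwise disjoint open discs $O_j^\pm$ with these centres and a common radius $\rho$. Take $\rho$ so small that $M\rho^2\le\varepsilon^2$ and $\lambda^2\in\operatorname{int}D_j$ for all $\lambda\in O_j^\pm$. These discs miss $O_0$.

Now fix $n$ so large that $\|\Gamma_n-\Gamma\|<\varepsilon$, $\|K(\Gamma_n)-F\|<\varepsilon$, and $\sigma_{\Gamma_n}(D_j)=\sigma_\Gamma(\mu_j)$ for all $j$. We may also assume that exactly $M$ points of $\Lambda_n$ lie in the discs $O_j^\pm$ and that all the others lie in $O_0$.

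We estimate the small eigenvalues. Put $s^2=\sum_{\lambda\in\Lambda_n\cap O_0}|\lambda|^2$. A Schur basis of $K(\Gamma_n)$ gives orthonormal vectors $\xi_\lambda$ with $\langle K(\Gamma_n)\xi_\lambda,\xi_\lambda\rangle=\lambda$. Summing over $\Lambda_n\cap O_0$, we get

$$
s^2\le\sum|\lambda|\,|\langle F\xi_\lambda,\xi_\lambda\rangle|+\sum|\lambda|\,|\langle(K(\Gamma_n)-F)\xi_\lambda,\xi_\lambda\rangle|
\le\delta\|F\|_1+s\varepsilon\le\varepsilon^2+s\varepsilon .
$$

Hence $s\le2\varepsilon$.

Let $\phi$ send each point of $\Lambda_n$ to the centre of the disc $O_0$ or $O_j^\pm$ that contains it. Then (2) holds. For $t<1$ the map $\phi_t$ is injective, because it acts as a homothety within each of these disjoint discs. Lemma 2.4 gives a path of pairs supported by $r_n$, leading from $\Gamma_n$ to a pair $\Gamma'=(U',V')$ with

$$
\|\Gamma'-\Gamma_n\|^2\le s^2+M\rho^2\le5\varepsilon^2 .
$$

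Along this path the spectrum of the product of the two components never meets $\partial D_j$. By Lemma 2.2(1),

$$
\sigma_{\Gamma'}(D_j)=\sigma_{\Gamma_n}(D_j)=\sigma_\Gamma(\mu_j)\le0 .
$$

Since $\operatorname{spec}(V'U')\subseteq\{0,\mu_1,\dots,\mu_J\}$, the pair $\Gamma'$ is a finite rank M-pair. It satisfies $\|\Gamma'-\Gamma\|<4\varepsilon$. ∎

**Proof of Theorem 3.2** By Proposition 3.1, for points and pairs supported by $c_i$, regular normality means the same in $\mathcal M$ as in $c_i\mathcal M$.

"$\subseteq$" Let $\Gamma\in N(Z)$, with sequences as in (1). By (3), $\Gamma\in W(Z)$. For $i\in I_{\rm fin}$, (4) gives $c_i\Gamma_k\in\widehat N(c_iZ_k)$. The sequence $c_i\Gamma_k$ converges in norm, because $c_i\mathcal S$ is finite dimensional. Theorem 3.1, applied in $c_i\mathcal M$, shows that $c_ie\Gamma e$ is an M-pair.

"$\supseteq$" Let $\Gamma$ belong to the right-hand side of (7), and put $c=\sum_{i\in I_{\rm fin}}c_i$. By Proposition 3.2 and (5), every finite sum of the pairs $c_ie\Gamma e$, $i\in I_{\rm fin}$, lies in $\mathcal C_{ce}$. Since this set is closed,

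$$
c\,e\Gamma e\in\mathcal C_{ce}. \tag{11}
$$

Next we enlarge the common kernel in the summands with $\dim\mathcal H_i=\infty$. For each such $i$, fix an orthonormal eigenbasis of $c_i(X+Y)$, and let $r_{i,n}$ be the projection onto the span of its first $n$ vectors. Put

$$
r_n=c_0+c+\sum_{i\in I\setminus I_{\rm fin}}r_{i,n},\qquad Z_n=r_nZr_n,\qquad \Gamma_n=r_n\Gamma r_n .
$$

The projections $r_n$ commute with $X$ and $Y$ and increase to $1$. Hence $Z_n\to Z$ and $\Gamma_n\to\Gamma$ in norm, and $\Gamma_n\in W(Z_n)$ by (4).

Let $e_n$ be the kernel projection of $Z_n$. Then $e_n=ce+s_n$, where $s_n:=(1-c)e_n$ satisfies the assumption of Lemma 2.1. Lemma 3.3 gives pairs $\Delta_{n,k}\in\mathcal C_{s_n}$, of norm at most $3\|\Gamma\|$, that converge weakly to $s_n\Gamma_ns_n$ as $k\to\infty$. Define

$$
\Gamma_{n,k}:=\Gamma_n-s_n\Gamma_ns_n+\Delta_{n,k}\in W(Z_n).
$$

By (11) and (5),

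$$
e_n\Gamma_{n,k}e_n=c\,e\Gamma e+\Delta_{n,k}\in\mathcal C_{e_n}.
$$

Lemma 3.2 therefore gives $\Gamma_{n,k}\in N^s(Z_n)$. Moreover, $\|\Gamma_{n,k}\|\le4\|\Gamma\|$, and $\Gamma_{n,k}\rightharpoonup\Gamma_n$ as $k\to\infty$.

The weak topology is metrizable on bounded subsets of $\mathcal S^2$. So there are indices $k(n)$ with $\Gamma_{n,k(n)}\rightharpoonup\Gamma$. Finally, by the definition of $N^s(Z_n)$, choose $Z_n'\in\Omega$ and $\Gamma_n'\in\widehat N(Z_n')$ within $1/n$ of $Z_n$ and $\Gamma_{n,k(n)}$, respectively. These sequences satisfy (1), and hence $\Gamma\in N(Z)$. ∎
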